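# Optimal Single-Policy Rates for Average-Reward Offline RL with General Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline reinforcement learning in average-reward MDPs with arbitrary state spaces and general value function classes. We give an algorithm with suboptimality $\widetilde O(\sqrt{CH\log N/n})$ from $n$ samples. Here $H$ is the bias span of the target policy, $N$ is the size of the classes, and $C$ measures how well the data cover the target policy's one-step transitions. This rate is minimax optimal. It requires realizability, but no Bellman completeness, mixing, communication, or knowledge of problem parameters. For discounted MDPs it gives the tabular dependence $(1-\gamma)^{-3}\varepsilon^{-2}$.

We also determine the role of transient coverage. If the classes are complete for the target policy, only coverage of its stationary distribution enters the rate, and a bounded amount of transient data suffices. Without completeness, the transient data must grow as $\varepsilon^{-2}$. If only the optimal bias function is realizable, exponentially many samples are needed, although the analogous discounted problem has polynomial sample complexity.

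## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy from a fixed log of transitions. For systems that run indefinitely, the natural objective is the long-run average reward. Two difficulties then arise. A rare mistake can lead to a poorly covered region and cost reward forever. Also, policies in the same MDP can have arbitrarily different time scales, so bounds involving the worst of them are often vacuous.

Zurek, Zamir and Chen (2025) addressed both difficulties in tabular MDPs. Their rate depends on the bias span of the target policy alone, and they showed that some data on its transient states are indispensable. They identified function approximation, with no dependence on the number of states, as an important open direction.

The usual tools do not reach this goal. They assume Bellman completeness, meaning that the backup of every candidate function is representable. They also regress on candidate value functions, so their errors scale with the largest range in the class. That range reflects the worst candidate policy. Even when all ranges are at most $H$, the resulting sample complexity scales as $H^2$, while the tabular one scales as $H$.

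### 1.1 Our contributions

We remove all three obstacles with one algorithm. Informally, our main theorem states that

$$\rho^{\pi^\star}-\rho^{\widehat\pi}\le \widetilde O\Big(\sqrt{C_{\rm step}\,H\log N/n}\Big).$$

Both $H$ and the one-step coverage coefficient $C_{\rm step}$ concern only the target policy $\pi^\star$. Other policies may be multichain or have arbitrarily large bias spans. To our knowledge, this is the first such guarantee with function approximation.

Our upper and lower bounds together give the following picture. Here $C_{\rm stat}\le C_{\rm step}$ measures coverage of the target's stationary distribution, and $\tau$ is the time the target takes to approach that distribution. The upper bounds hold after a burn-in that does not depend on $\varepsilon$, up to logarithms.

| The function classes contain | Samples for suboptimality $\varepsilon$ | Theorems |
|---|---|---|
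| only the optimal policy's bias | $2^{\Omega(\tau)}$ | 3.7 |
| the bias of each candidate policy | $\widetilde\Theta(C_{\rm step}H\log N/\varepsilon^2)$ | 3.1, 3.5, 3.6 |
| also backups under the target policy | $\widetilde\Theta(C_{\rm stat}H\log N/\varepsilon^2)$ | 3.2, 3.5 |

The algorithm performs no regression. It tests a one-sided Bellman inequality on level sets, and a quadratic correction to these sets cancels the variance of the test.

### 1.2 Related work

We begin with average-reward offline RL. The closest work is the tabular result of Zurek, Zamir and Chen (2025). With function approximation, Liao et al. (2022) and Ozdaglar et al. (2024) assume uniform mixing, and Gabbianelli et al. (2023) assume a uniform span bound in linear MDPs. Lee and Ryu (2025) treat weakly communicating MDPs under completeness, at rates slower than $n^{-1/2}$.

We next turn to discounted and finite-horizon problems. Pessimism over a set of plausible value functions is due to Xie et al. (2021), who assume all-policy realizability and completeness. Zanette and Wainwright (2022) define such sets through test functions. Realizability and ordinary concentrability do not suffice for learning (Foster et al., 2022; see also Jia et al., 2024, and Liu, Snyder and Wei, 2026).

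Xie and Jiang (2021) showed that realizability of $Q^\star$ does suffice under *pushforward* concentrability. This condition bounds the density of every transition and requires every action to be covered, and their sample complexity scales as $C^2\varepsilon^{-4}$. Our $C_{\rm step}$ restricts their condition to the target policy. Liu et al. (2025) obtain $\varepsilon^{-2}$ for policy evaluation in terms of a singular-value condition.

Sharp horizon dependence is known for model classes (Wang et al., 2024) and for tabular MDPs (Azar et al., 2013; Zurek and Chen, 2026). The preprint arXiv:2612.22753 studies horizon dependence under completeness and ordinary concentrability.Finally, several ingredients have precedents:

- Our test statistic is a betting score (Waudby-Smith and Ramdas, 2024).
- Test sets built from pairs of candidates appear in density estimation (Devroye and Lugosi, 2001) and in Xie and Jiang (2021).
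- Clipping values from above appears in Fruit et al. (2018) and Zurek, Zamir and Chen (2025).
- The quadratic correction is a pointwise form of the total-variance argument of Azar et al. (2013).
- Our hard instances use the planted subsets of Foster et al. (2022), and geometric error amplification in the spirit of Wang, Foster and Kakade (2021).

## 2 Background and problem setup

### 2.1 Background

The state space $\mathcal S$ is any measurable space, and the action space is finite. Taking action $a$ in state $s$ produces a reward $R\in[0,1]$ with mean $r(s,a)$ and a next state $S'\sim P(\cdot\mid s,a)$. The two may be dependent. All sets and functions are measurable.

For a stationary policy $\pi$, write $r_\pi$ and $P_\pi$ for the induced reward and kernel. We measure performance by the gain from the worst initial state,

$$\rho^\pi=\inf_s\liminf_{T\to\infty}\frac1T\,\mathbb E_s^\pi\sum_{t<T}R_t .$$

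If $h$ is bounded and $r_\pi+P_\pi h\ge h+\rho$ for a constant $\rho$, telescoping gives $\rho^\pi\ge\rho$. If equality holds, then $\rho^\pi=\rho$ and $h$ is a *bias function* of $\pi$. We write $\|h\|_{\rm span}=\sup h-\inf h$, and $V^\pi_\gamma$ for the discounted value function.

### 2.2 Offline RL setting

The dataset consists of $n$ independent transitions $(s_i,a_i,r_i,s_i')$ with $(s_i,a_i)\sim\nu$. The distribution $\nu$ is unknown, and $\nu_{\mathcal S}$ is its state marginal. The learner is given three finite classes:

- a class $\Pi$ of deterministic stationary policies;
- a class $\mathcal F$ of functions $V:\mathcal S\to[0,\infty)$, each shifted so that $\inf V=0$;
- a class $\mathcal G$ of real functions on $\mathcal S$, which may equal $\mathcal F$.

Membership in $\mathcal F$ or $\mathcal G$ is always understood up to an additive constant.

**Target policy.** Fix $\pi^\star\in\Pi$, and abbreviate $r_\star=r_{\pi^\star}$ and $P_\star=P_{\pi^\star}$. Fix a bounded function $h^\star$ and a number $\rho^\star$ with

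$$r_\star+P_\star h^\star\ge h^\star+\rho^\star, \tag{1}$$

and let $H=\max\{1,\|h^\star\|_{\rm span}\}$. The main example is the bias and gain of $\pi^\star$, which need not be optimal.

**Coverage.** Let $\nu_\star(E)=\nu\{(s,a):s\in E,\ a=\pi^\star(s)\}$. We use numbers $C_{\rm step},C_{\mathcal A},C_{\mathcal S}\ge1$ such that, for all $s,a,E$,

$$P_\star(E\mid s)\le C_{\rm step}\,\nu_\star(E),\qquad \nu_{\mathcal S}(E)\le C_{\mathcal A}\,\nu_\star(E),$$

$$P(E\mid s,a)\ge\tfrac12\ \Longrightarrow\ \nu_{\mathcal S}(E)\ge 1/C_{\mathcal S}.$$

The last two conditions replace the tabular requirement of having data on $(s,\pi^\star(s))$ at every state. The numbers $C_{\mathcal A}$ and $C_{\mathcal S}$ will affect only the burn-in. Actions other than the target's need not appear in the data.

**Assumption 2.1 (realizability).** There is $\varepsilon_{\mathcal F}\ge0$ such that, for each $\pi\in\Pi$, some $V\in\mathcal F$ satisfies

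$$r_\pi+P_\pi\min\{V,n\}\le V+\rho^\pi+\varepsilon_{\mathcal F}.$$

This holds with $\varepsilon_{\mathcal F}=0$ if $\mathcal F$ contains a bias function of each $\pi\in\Pi$. In any MDP, it holds with $\varepsilon_{\mathcal F}=1/n$ if $\mathcal F$ contains each $V_\gamma^\pi$ for some $\gamma\ge1-n^{-2}$. Approximating these functions to uniform accuracy $\eta$ adds at most $4\eta$ (Appendix E).

## 3 Main results

### 3.1 Algorithm

Let $\ell=\log(5n^2|\Pi||\mathcal F||\mathcal G|/\delta)$, where $\delta\in(0,1)$. Let $\mathcal L$ be the set of pairs $(B,\lambda)$ of integer powers of two with $B\ge16$ and $16B\le1/\lambda\le n$. For such a pair define

$$\varphi_{B,\lambda}(v)=\min\{v,B\}-4\lambda\min\{v,B\}^2 .$$

The *test sets* for $(V,B,\lambda)$ are $\{V\le3\}$ and all sets

$$\{s:\ V(s)<B,\ \ u(s)-\varphi_{B,\lambda}(V(s))>c\},\qquad u\in\mathcal G,\ c\in\mathbb R .$$

For $\rho\in[0,1]$, the *score* of $(\pi,V,\rho)$ on a test set $T$ is

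$$\prod_{i:\ s_i\in T,\ a_i=\pi(s_i)}\Big(1+\lambda\big(r_i+\min\{V(s_i'),B\}-V(s_i)-\rho\big)\Big). \tag{2}$$

Every factor is positive and decreasing in $\rho$.

> **Algorithm 1: Pessimism by Betting on Level Sets**
>
> **Input:** the dataset, $\Pi,\mathcal F,\mathcal G,\delta$, and an integer $k$ (by default $\lceil\sqrt n\rceil$).
>
> 1. Discard $V\in\mathcal F$ if fewer than $k$ indices $i$ have $V(s_i)\le3$.
> 2. Reject $(\pi,V,\rho)$ if its score is at least $e^\ell$ for some $(B,\lambda)\in\mathcal L$ and some test set.
> 3. Let $\widehat\rho(\pi)$ be the infimum of those $\rho\in[0,1]$ for which $(\pi,V,\rho)$ is unrejected for some undiscarded $V$. If there is none, let $\widehat\rho(\pi)=1$.
> 4. **Return** $\widehat\pi\in\arg\max_{\pi\in\Pi}\widehat\rho(\pi)$.

A pair $(V,\rho)$ is a proposed explanation of why $\pi$ earns at most $\rho$. The algorithm credits each policy with the lowest gain that the data cannot refute.

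### 3.2 Main theorems

**Theorem 3.1.** *Suppose that Assumption 2.1 holds, that $h^\star\in\mathcal G$, and that*

$$1024\,C_{\mathcal A}\,\ell\le k\le \frac{n}{2C_{\mathcal S}}. \tag{3}$$

*Then with probability at least $1-\delta$,*

$$\rho^{\widehat\pi}+\varepsilon_{\mathcal F}\ \ge\ \widehat\rho(\widehat\pi)\ \ge\ \rho^\star-200\sqrt{\frac{C_{\rm step}H\ell}{n}} .$$

If $\mathcal F$ contains the bias functions of the candidate policies, one simply takes $\mathcal G=\mathcal F$. For $\Pi=\{\pi^\star\}$, the theorem is a two-sided policy evaluation bound that needs only the target's bias to be realizable.

The default $k$ satisfies (3) once $n\ge\max\{1024C_{\mathcal A}\ell,4C_{\mathcal S}\}^2$, so no problem parameter must be known. If either $C_{\mathcal A}$ or $C_{\mathcal S}$ is known, tuning $k$ reduces this burn-in to $O(C_{\mathcal A}C_{\mathcal S}\ell)$.

The coefficient $C_{\rm step}$ also counts transitions between transient states. Our next result moves it into the burn-in. Suppose $P_\star$ has a stationary distribution $\mu^\star\le C_{\rm stat}\nu_\star$. Call $\tau\ge1$ a *recovery time* if, for every $s$,

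$$\Big\|\sum_{t\ge0}\tfrac1\tau\big(1-\tfrac1\tau\big)^tP_\star^t(\cdot\mid s)-\mu^\star\Big\|_{\rm TV}\le\frac14 .$$

Eight times the target's mixing time is a recovery time. In finite MDPs, so is $\max\{1,8T_{\rm hit}\}$. Here the policy hitting radius $T_{\rm hit}$ is the smallest worst-case expected time for $\pi^\star$ to reach a fixed state. This follows from Lemma B.12 of Zurek, Zamir and Chen (2025), which states that $\|\sum_t\gamma^t(P_\star^t(\cdot\mid s)-\mu^\star)\|_1\le4T_{\rm hit}$.

**Theorem 3.2.** *Suppose that Assumption 2.1 and (3) hold, and that*

$$r_\star+P_\star\varphi_{B,\lambda}(V)\in\mathcal G\qquad\text{for all }V\in\mathcal F,\ (B,\lambda)\in\mathcal L. \tag{4}$$

*If $n\ge4\cdot10^4\,C_{\rm step}\tau\ell$, then with probability at least $1-\delta$,*

$$\rho^{\widehat\pi}+\varepsilon_{\mathcal F}\ \ge\ \widehat\rho(\widehat\pi)\ \ge\ \rho^\star-10^4\sqrt{\frac{C_{\rm stat}\ell}{n}\Big(H+\frac{C_{\rm step}\tau^2\ell}{n}\Big)} .$$

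Think of $m=n/C_{\rm stat}$ and $m_{\rm tr}=n/C_{\rm step}$ as the effective stationary and transient sample sizes. Once $m_{\rm tr}\gtrsim\tau\ell$, the error vanishes as $m/\ell$ grows. If also $m_{\rm tr}\gtrsim\tau^2\ell/H$, the error is $O(\sqrt{H\ell/m})$. The linear dependence on $\tau$ agrees with the transient lower bound of Zurek, Zamir and Chen (2025, Theorem 3.3).

Condition (4) is completeness for the target policy only, applied to clipped functions. For tabular MDPs one can take $\ell=\widetilde O(|\mathcal S|)$, which recovers their rate. Our transient requirement then carries a factor $|\mathcal S|$ that theirs does not.

**Corollary 3.3 (discounted MDPs).** *Let $J(\pi)=\mathbb E_{s\sim d_0}V_\gamma^\pi(s)$, where $d_0$ can be sampled. Suppose that $\mathcal F=\mathcal G$ contains $V_\gamma^\pi$ for every $\pi\in\Pi$, and that $d_0$ and every $P(\cdot\mid s,a)$ are at most $C'\nu_{\mathcal S}$. Let $C=C'C_{\mathcal A}$ and $\varepsilon\le1/(1-\gamma)$. Given $C_{\mathcal A}$, one can find $\widehat\pi$ with $J(\widehat\pi)\ge J(\pi^\star)-\varepsilon$, with probability at least $1-\delta$, whenever*

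$$n\ge\frac{4\cdot10^4\,C\,\ell}{(1-\gamma)^3\varepsilon^2}.$$

This is the tabular dependence on the horizon and accuracy. It uses less coverage than Xie and Jiang (2021), but assumes realizability for all candidate policies where they assume it for $Q^\star$.

**Corollary 3.4 (low-rank MDPs with unknown features).** *Suppose $r$ is known and $P(\cdot\mid s,a)=x(s,a)^\top\mathbf m(\cdot)$. Here $x$ belongs to a known finite class $\mathcal X$ of maps into the unit ball of $\mathbb R^d$, and $\|\int f\,d\mathbf m\|_2\le\sqrt d\,\|f\|_\infty$ for bounded $f$. Then Theorem 3.2 applies with $\varepsilon_{\mathcal F}=5/n$ and*

$$\ell=O\big(d\log(nd)+\log(|\mathcal X||\Pi|/\delta)\big).$$

### 3.3 Lower bounds

In each result below, all MDPs are finite and unichain, and the target is gain-optimal. The learner knows $\nu$ and the classes, and may return any randomized stationary policy.

The first result shows that both upper bounds have optimal rates.

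**Theorem 3.5.** *Let $C\ge4$, $H\ge2$, $d\in\mathbb N$ and $n\ge CHd$. There are common $\nu,\Pi,\mathcal F,\mathcal G$ and a family of MDPs such that:*

1. *$\log(|\Pi||\mathcal F||\mathcal G|)=O(d+\log n)$. The class $\mathcal F\subseteq\mathcal G$ contains the bias of every $\pi\in\Pi$, and (4) holds.*
2. *$\|h^\star\|_{\rm span}\le H$, $\tau=4H$, $C_{\mathcal A}=2$, and $C_{\rm stat},C_{\rm step},C_{\mathcal S}\le C$.*
3. *Every algorithm has $\mathbb E[\rho^\star-\rho^{\widehat\pi}]\ge\frac1{100}\sqrt{CHd/n}$ on some member.*

The second shows that, without completeness, a bounded amount of transient data is insufficient.

**Theorem 3.6.** *Let $n\ge C\ge48$. There are common $\nu,\Pi,\mathcal F$ and a family of MDPs such that:*

1. *$|\Pi|=2$, $|\mathcal F|\le4$, and $\mathcal F$ contains the bias of every $\pi\in\Pi$.*
2. *$H=1$, $\tau=24$, $C_{\rm stat}=24$, $C_{\mathcal A}=2$, and $C_{\rm step},C_{\mathcal S}\le C$.*
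3. *Every algorithm has $\rho^\star-\rho^{\widehat\pi}\ge\frac1{240}\sqrt{C/n}$ with probability at least $1/3$ on some member.*

The third shows that Assumption 2.1 cannot be restricted to the optimal policy.

**Theorem 3.7.** *Let $L\ge2$ be an integer and $n\le4^L/8$. There are common $\nu,\Pi,\mathcal F$ and a family of two-action MDPs such that:*

1. *$|\Pi|=|\mathcal F|=2$. These classes contain an optimal policy and its bias, which solves the Bellman optimality equation and has span at most $1$.*
2. *Every policy reaches one fixed state within $L+1$ steps. The logged actions are uniform, and $P(\cdot\mid s,a)\le6(2L+1)\nu_{\mathcal S}$ for all $s,a$.*
3. *Every algorithm has $\rho^\star-\rho^{\widehat\pi}\ge1/8$ with probability at least $1/3$ on some member.*

The optimal action-bias function in this family is also one of two known functions. These are the average-reward counterparts of the assumptions of Xie and Jiang (2021). Their polynomial guarantee therefore has no average-reward analogue, even when every policy recovers quickly.

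## 4 Proof sketches

### 4.1 Main theorems

A true explanation $(V,\rho)$ is rarely rejected, because each factor in (2) has conditional mean at most one. Clipping the next-state value only lowers this mean, so large spans do no harm.

The main task is to reject every $(\pi^\star,V,\rho^\star-\Delta)$. Ignoring clipping, its Bellman residual is at least $\Delta+g-P_\star g$, where $g=h^\star-V$. This is positive wherever $g$ exceeds $\sup P_\star g-\Delta/2$, and one-step coverage forces that excess to have substantial integral under the data. The useful test set is thus a level set of the difference of two known functions. No Bellman backup has to be represented.

A bet of size $\lambda$ pays a variance cost that can be as large as $\lambda H^2$. Replacing $V$ by $V-4\lambda V^2$ in the level set absorbs this cost into the residual, leaving $O(\lambda H)$. We can then take $\lambda\asymp\Delta/H$, and rejection needs $C_{\rm step}H\ell/\Delta^2$ samples.

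Under (4), the residual's own level sets are available. A bet on the time scale of recovery shows that $V$ is unclipped on a constant fraction of $\mu^\star$. A second bet then uses stationary data alone.

### 4.2 Lower bounds without completeness

Each level of a ladder has many copies, a hidden sixth of which are *live*. Transitions land only on live copies, which move down. The other copies occur in the data and mostly move up. Their rewards cancel the signal of the live copies, while both kinds obey the same Bellman equation. The only observable signal is at the top of the ladder, where we make it either rarely sampled or exponentially small.

## 5 Conclusion

The optimal span-based rate for average-reward offline RL extends to general function classes under realizability alone. Completeness determines whether transient coverage enters the rate or only the burn-in.

Algorithm 1 enumerates the classes, so an oracle-efficient version remains open. Our coverage conditions exclude deterministic dynamics when $\nu_{\mathcal S}$ has no atoms. We also do not know whether the second term in Theorem 3.2 is necessary.

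## A Additional notation and guide to appendices

For a measure $\omega$, write $\omega(f)=\int f\,d\omega$, and let $x_+=\max\{x,0\}$. Shift $h^\star$ so that $0\le h^\star\le H$. Condition (3) gives $n\ge2048$, so $|\mathcal L|\le(\log_2n)^2\le n$. We write $\mathrm{kl}$ for the divergence between Bernoulli laws.

Appendix B proves the upper bounds, Appendices C and D prove the lower bounds, and Appendix E proves the remaining claims.

## B Proofs of the main theorems

### B.1 Pessimism

**Lemma B.1.** *With probability at least $1-4n^2|\Pi||\mathcal G|e^{-\ell}$, we have $\widehat\rho(\pi)\le\rho^\pi+\varepsilon_{\mathcal F}$ for all $\pi\in\Pi$.*

*Proof.* Fix $\pi$, let $\rho=\rho^\pi+\varepsilon_{\mathcal F}$, and take $V$ from Assumption 2.1. We may assume $\rho<1$.

Choose $s_0$ with $V(s_0)\le1/2$. Then $P_\pi\min\{V,n\}(s_0)\le3/2$, so Markov's inequality gives $P_\pi(V\le3\mid s_0)\ge1/2$. Hence $\nu_{\mathcal S}(V\le3)\ge1/C_{\mathcal S}\ge2k/n$. By the Chernoff bound, $V$ is discarded with probability at most $e^{-k/4}\le e^{-\ell}$.

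Now condition on all pairs $(s_i,a_i)$. The factors in (2) are independent and positive. They have mean at most one, by Assumption 2.1 and $B\le n$. Each score therefore reaches $e^\ell$ with probability at most $e^{-\ell}$.

For fixed $B,\lambda,u$, varying $c$ selects at most $n+1$ subsets of indices, and these subsets are determined by the conditioning. There are thus at most $n((n+1)|\mathcal G|+1)\le3n^2|\mathcal G|$ distinct scores. A union bound over scores and policies finishes the proof. ∎

### B.2 Concentration

Given $V\in\mathcal F$, $\rho\in[0,1]$ and $(B,\lambda)\in\mathcal L$, define

$$W=\min\{V,B\},\qquad U=W-4\lambda W^2,\qquad \mathcal E=r_\star+P_\star U-U-\rho .$$

Since $\lambda B\le1/16$, we have $\frac34W\le U\le W$. For a transition $(R,S')$ from $(s,\pi^\star(s))$, let

$$X=R+W(S')-W(s)-\rho,\qquad \kappa(s)=\mathbb E[X-2\lambda X^2].$$

Call $V$ *plausible at $\rho$* if $\nu_{\mathcal S}(V\le3)\ge k/(2n)$ and

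$$\int_T\kappa\,d\nu_\star<\frac{2\ell}{\lambda n}\qquad\text{for all }(B,\lambda)\in\mathcal L\text{ and all test sets }T. \tag{5}$$

This property does not depend on the sample.

**Lemma B.2.** *If no $V\in\mathcal F$ is plausible at $\rho$, then $\widehat\rho(\pi^\star)\ge\rho$ with probability at least $1-|\mathcal F|e^{-\ell}$.*

*Proof.* Fix $V$. If $\nu_{\mathcal S}(V\le3)<k/(2n)$, the Chernoff bound shows that $V$ is kept with probability at most $e^{-k/6}\le e^{-\ell}$.

Otherwise, fix one test violating (5), and let $Z$ be its score for $(\pi^\star,V,\rho)$. On the test set $V=W$, so each factor equals $1+\lambda X$, where $|\lambda X|\le\lambda(B+1)\le1/2$. The inequality $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-1/2$ gives

$$\mathbb E[1/Z]\le\Big(1-\lambda\int_T\kappa\,d\nu_\star\Big)^n\le e^{-2\ell}.$$

Thus $\mathbb P(Z<e^\ell)\le e^{-\ell}$. Rejection at $\rho$ implies rejection at every smaller value, so a union bound over $V$ proves the claim. ∎

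### B.3 Error analysis

The next lemma gives the linear dependence on the span.

**Lemma B.3.** *If $\mathcal E(s)\ge0$, then $\kappa(s)\ge\mathcal E(s)-17\lambda B$.*

*Proof.* Let $D=W(S')-W(s)$. Expanding the square gives

$$U(S')-U(s)=(1-8\lambda W(s))D-4\lambda D^2. \tag{6}$$

Since $X=R-\rho+D$, we have $X^2\le2+2D^2$. Therefore

$$\kappa(s)\ge r_\star(s)-\rho+\mathbb ED-4\lambda\mathbb ED^2-4\lambda=\mathcal E(s)+8\lambda W(s)\,\mathbb ED-4\lambda .$$

By (6) and $\mathcal E(s)\ge0$, we have $(1-8\lambda W(s))\,\mathbb ED\ge\rho-r_\star(s)\ge-1$. As $8\lambda W(s)\le1/2$, this gives $\mathbb ED\ge-2$. Hence $\kappa(s)\ge\mathcal E(s)-16\lambda B-4\lambda$, and $4\lambda\le\lambda B$. ∎

**Lemma B.4.** *If $V$ is plausible at some $\rho\in[0,1]$, then $\nu_\star(V<16)\ge1/(2C_{\rm step})$.*

*Proof.* Suppose not. Then $P_\star(V\ge16\mid s)\ge1/2$ for every $s$. Take $B=16$, $\lambda=2^{-8}$ and $T=\{V\le3\}$. On $T$ we have $\mathbb EX\ge8-3-1=4$ and $|X|\le17$, so $\kappa\ge4-2\cdot17^2/256>1$. By plausibility and (3),

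$$\nu_\star(T)\ge\frac{k}{2nC_{\mathcal A}}\ge\frac{512\,\ell}{n}=\frac{2\ell}{\lambda n}.$$

This contradicts (5). ∎

We now make a reduction common to both theorems. Let $\Delta$ be the error term in the theorem. If $\Delta>\rho^\star$, the conclusion follows from Lemma B.1 and $\widehat\rho\ge0$.

Otherwise $\Delta\le1$, and we set $\rho=\rho^\star-\Delta\in[0,1]$. The failure probabilities in Lemmas B.1 and B.2 sum to at most $\delta$, and $\widehat\rho(\widehat\pi)\ge\widehat\rho(\pi^\star)$. It therefore suffices to show that no $V$ is plausible at $\rho$. By (1),

$$\mathcal E\ge\Delta+(h^\star-U)-P_\star(h^\star-U). \tag{7}$$

### B.4 Completing the proof of Theorem 3.1

Here $\Delta^2=4\cdot10^4\,C_{\rm step}H\ell/n$. Suppose $V$ is plausible at $\rho$. Choose powers of two with

$$32H\le B<64H,\qquad \frac{\Delta}{68B}<\lambda\le\frac{\Delta}{34B}.$$

Then $16B\le1/\lambda<4352H/\Delta\le n$, so $(B,\lambda)\in\mathcal L$. Define

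$$g=h^\star-U,\qquad c=\max\Big\{\sup_sP_\star g(s),\,-16\Big\},\qquad \psi=(g-c+\Delta/2)_+ .$$

Where $V\ge B$, we have $g\le H-3B/4\le-23$, so $\psi=0$. Since $h^\star\in\mathcal G$, the set $T=\{\psi>0\}$ is a test set.

On $T$, inequality (7) gives $\mathcal E\ge\Delta+g-c=\psi+\Delta/2$. Since $17\lambda B\le\Delta/2$, Lemma B.3 gives $\kappa\ge\psi$ on $T$.

We claim that $\nu_\star(\psi)\ge\Delta/(4C_{\rm step})$. There are two cases.

- Suppose $c=\sup_sP_\star g(s)$. From $g\le c-\Delta/2+\psi$ we get $P_\star g(s)\le c-\Delta/2+C_{\rm step}\nu_\star(\psi)$. Taking the supremum over $s$ proves the claim.
- Suppose $c=-16$. On $\{V<16\}$ we have $g>-16$, so $\psi\ge\Delta/2$. Lemma B.4 proves the claim.

Now (5) implies

$$\frac{\Delta}{4C_{\rm step}}<\frac{2\ell}{\lambda n}<\frac{136B\ell}{\Delta n}.$$

Hence $\Delta^2<34816\,C_{\rm step}H\ell/n$, a contradiction. ∎

### B.5 Completing the proof of Theorem 3.2

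Let $H'=H+C_{\rm step}\tau^2\ell/n$, and let $B$ be the power of two in $[4\cdot10^4H',\,8\cdot10^4H')$. Then

$$\Delta^2\ge1250\,B\,C_{\rm stat}\ell/n,\qquad\text{and so}\qquad n\ge1250B/\Delta. \tag{8}$$

Suppose $V$ is plausible at $\rho$.

**Step 1: a drift inequality.** Take any $\lambda$ with $(B,\lambda)\in\mathcal L$, and put $\psi=\mathbf 1\{V<B\}(\mathcal E-17\lambda B)_+$. By (4), $\{\psi>0\}$ is a test set. Lemma B.3 and (5) give

$$\nu_\star(\psi)<\frac{2\ell}{\lambda n}. \tag{9}$$

Let $Y=\min\{U-h^\star,B/2\}$ and $\Lambda=\{U-h^\star<B/2\}$. Since $3B/4-H\ge B/2$,

$$\{V<B/2\}\subseteq\Lambda\subseteq\{V<B\}.$$

On $\Lambda$, inequality (7) gives $P_\star Y-Y\le\mathcal E-\Delta$. Off $\Lambda$, we have $Y=B/2\ge P_\star Y$. Therefore, everywhere,

$$P_\star Y-Y\le\psi+(17\lambda B-\Delta)\mathbf 1_\Lambda . \tag{10}$$

**Step 2: $V$ is small on a quarter of $\mu^\star$.** Let $M=\max\{\tau,B\}$, and use the power of two $\lambda\in(1/(544M),1/(272M)]$. By (8) and the hypothesis on $n$, we have $544M\le n$, so $(B,\lambda)\in\mathcal L$.

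Let $\omega_0$ be $\nu_\star$ conditioned on $\{V<16\}$, and let $\omega_t=\omega_0P_\star^t$. Every $\omega_t$ is at most $2C_{\rm step}\nu_\star$. For $t=0$ this follows from Lemma B.4, and for $t\ge1$ from the definition of $C_{\rm step}$. Since $\omega_0(Y)\le16$, inequalities (9) and (10) give

$$\omega_t(Y)\le16+t\xi,\qquad \xi=17\lambda B+\frac{4C_{\rm step}\ell}{\lambda n}.$$

Moreover,

$$\tau\xi\le\frac B{16}+\frac{2176\,C_{\rm step}\ell\,\tau M}{n}\le\frac B8 .$$

The last step uses the hypothesis on $n$ when $M=B$, and the definition of $B$ when $M=\tau$.

Let $\omega=\sum_t\frac1\tau(1-\frac1\tau)^t\omega_t$. These geometric weights have mean at most $\tau$, so

$$\omega(Y+H)\le16+H+B/8\le3B/16 .$$

The function $Y+H$ is nonnegative, and is at least $3B/8$ on $\{V\ge B/2\}$. Markov's inequality gives $\omega(V<B/2)\ge1/2$. By the definition of $\tau$,

$$\mu^\star(V<B/2)\ge1/4. \tag{11}$$

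**Step 3: averaging under $\mu^\star$.** Now apply Step 1 with the power of two $\lambda\in(\Delta/(68B),\Delta/(34B)]$, which is admissible by (8). Integrate (10) against $\mu^\star$. The left side vanishes, because $Y$ is bounded and $\mu^\star$ is stationary. By (9) and (11),

$$\frac\Delta8\le\frac\Delta2\,\mu^\star(\Lambda)\le\mu^\star(\psi)<\frac{2C_{\rm stat}\ell}{\lambda n}<\frac{136B\,C_{\rm stat}\ell}{\Delta n}.$$

Thus $\Delta^2<1088\,B\,C_{\rm stat}\ell/n$, contradicting (8). ∎

## C Proof of Theorem 3.5

**Step 1: MDP construction.** Let $\epsilon=\sqrt{CHd/(128n)}\le1/2$. The states are $(z,j)\in\{0,1\}\times\{1,\dots,d\}$, the actions are $\pm1$, and the reward is $z$. The family is indexed by $\theta\in\{\pm1\}^d$.

At each step, $j$ is redrawn uniformly and independently. From $(0,j)$, the bit $z$ flips with probability $1/H$. From $(1,j)$ under action $a$, it flips with probability $(1-\epsilon a\theta_j)/H$.

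For a stationary policy $\pi$, let $x=d^{-1}\sum_j\theta_j\,\mathbb E_\pi[a\mid(1,j)]$. After the first step, $z$ is a two-state Markov chain, so $\rho^\pi=1/(2-\epsilon x)$. The target plays $\theta_j$ at $(1,j)$, and

$$\rho^\star-\rho^\pi\ge\epsilon(1-x)/4. \tag{12}$$

The target's bias is $zH/(2-\epsilon)$. Its total variation distance to stationarity at time $t$ is at most $(1-1/H)^t$, so $4H$ is a recovery time.

**Step 2: dataset and classes.** Give each pair $((1,j),a)$ mass $1/(Cd)$, and spread the remaining mass uniformly over the other pairs. Every pair then has mass at least $1/(Cd)$, and every transition probability is at most $1/d$. This gives the coverage bounds.

Let $\Pi$ consist of the $2^d$ deterministic policies that play $+1$ when $z=0$. Let $\mathcal F$ contain their bias functions for every $\theta$. Let $\mathcal G$ contain $\mathcal F$ and the functions in (4) for every $\theta$. Then $|\mathcal F|\le4^d$ and $|\mathcal G|\le4^d+8^dn$.

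**Step 3: reduction to testing.** We use $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. If $\theta$ and $\theta'$ differ in one coordinate, the divergence between their data laws is at most

$$n\cdot\frac2{Cd}\cdot\frac{32\epsilon^2}{H}=\frac12 .$$

By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly random $\theta$, an action drawn from $\widehat\pi$ at $(1,j)$ therefore differs from $\theta_j$ with probability at least $1/4$. Hence $\mathbb E[1-x]\ge1/2$. By (12), the expected suboptimality is at least $\epsilon/8\ge\frac1{100}\sqrt{CHd/n}$. ∎

## D Proofs of Theorems 3.6 and 3.7

### D.1 The hidden ladder

A ladder has levels $1,\dots,L$ above a single root state $o$, which is level $0$. Each positive level has $M=288n^2$ states, of which exactly $M/6$ are *live*. The others are *ghosts*. A move to a positive level lands on a uniformly random live state of that level. Moving up from level $L$ means moving to level $L$.

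The parameters are numbers $\eta,b_1,\dots,b_L$. With $b_{L+1}=0$, put

$$x_j=\eta+b_j,\qquad y_j=\tfrac12(3\eta+b_j-2b_{j+1}).$$

Rewards on the ladder are Bernoulli, and level $j$ behaves as follows.

| State | Move | Probability | Mean reward |
|---|---|---|---|
| live | down | $1$ | $\frac12+x_j$ |
| ghost | down | $1/5$ | $\frac12-x_j$ |
| ghost | up | $4/5$ | $\frac12+y_j$ |

Let $h=b_1+\dots+b_j$ on level $j$, with $h(o)=0$. At every ladder state,

$$r+Ph-h=\tfrac12+\eta. \tag{13}$$

For a live state this is the identity $x_j-b_j=\eta$. For a ghost it is $-\frac15(x_j+b_j)+\frac45(y_j+b_{j+1})=\eta$. In particular, $h$ does not depend on the live sets. Every trajectory reaches $o$ within $L+1$ steps.

The data distribution will be uniform within each level, with uniform actions. Call a sample *coarse* when each of its states is replaced by its ladder and level. A coarse sample from level $j$ has the following law:

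- with probability $1/3$ it moves down, and its reward is Bernoulli$(1/2)$;
- with probability $2/3$ it moves up, and its reward is Bernoulli$(1/2+y_j)$.

The first statement holds because live states and ghosts each contribute probability $1/6$, with opposite reward offsets.

**Lemma D.1.** *Consider two such models, indexed by $\sigma=\pm1$, whose $n$-sample coarse laws have divergence at most $1/8$. Every estimator of $\sigma$ errs with probability at least $1/3$ for some $\sigma$ and some choice of live sets.*

*Proof.* Choose $\sigma$ and the live sets independently and uniformly. First generate the coarse samples and the types, live or ghost, of all observed states. Their joint law does not depend on the live sets. Then draw each state uniformly from its level and type.

There are at most $2n$ observed non-root states. Two of them coincide with probability at most $\binom{2n}2\cdot6/M\le1/24$. Given no coincidence, symmetry of the live sets makes the labels within each level a uniformly random tuple of distinct labels, whatever the types and rewards.

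Thus, for each $\sigma$, the dataset is within total variation $1/24$ of a coarse dataset decorated with uninformative labels. By Pinsker's inequality, the two coarse laws are within total variation $1/4$. The average error is at least $\frac12(1-\frac14)-\frac1{24}=\frac13$. ∎

We will use $\mathrm{kl}(\frac12+y,\frac12-y)\le16y^2$ for $|y|\le1/4$.

### D.2 Proof of Theorem 3.6

**Step 1: MDP construction.** Let $\epsilon=\frac1{120}\sqrt{C/n}$. Use one ladder with $L=2$, $\eta=\sigma\epsilon$, $b_1=\eta$ and $b_2=2\eta$. Then $y_1=0$ and $y_2=5\eta/2$. The actions are $0$ and $1$.

- At $o$, the reward is $1/2$. Action $0$ stays at $o$, and action $1$ moves to level $1$.
- At level $1$, both actions follow the ladder.
- At level $2$, action $1$ follows the ladder. Action $0$ moves to $o$ with a Bernoulli$(1/2+3\eta)$ reward.

Let $\Pi$ consist of the two constant policies. By (13), always playing $1$ has gain $1/2+\eta$ and bias $(0,\eta,3\eta)$ on the three levels. Always playing $0$ has gain $1/2$ and bias $(0,2\eta,3\eta)$. For the latter, the equation at a level-1 ghost is $\frac15(-2\eta)+\frac45(3\eta)=2\eta$, and the other equations are immediate.

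Let $\mathcal F$ contain these functions for both signs. Their spans are below $1$. Since $T_{\rm hit}\le3$, we may take $\tau=24$.

**Step 2: dataset construction.** Give level $2$ mass $12/C$, and split the rest equally between $o$ and level $1$. Each of the latter has mass at least $1/4$. Every transition is then at most $(C/2)\nu_{\mathcal S}=C\nu_\star$, so $C_{\rm step},C_{\mathcal S}\le C$. The target's stationary distribution puts no mass on level $2$, and spreads mass at most $1/2$ uniformly over the live states of level $1$. Hence we may take $C_{\rm stat}=24$.

**Step 3: reduction to testing.** The two coarse laws differ only at level $2$. Their divergence is at most

$$n\cdot\frac{12}C\cdot16(3\epsilon)^2\le\frac18 .$$

Suppose a policy plays action $1$ at $o$ with probability $p$, and let $q=2p/(1+p)$. Its gain is $1/2+\sigma\epsilon q$. Its suboptimality is therefore $\epsilon(1-q)$ if $\sigma=1$, and $\epsilon q$ if $\sigma=-1$.

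Estimate $\sigma=1$ exactly when $q\ge1/2$. Any error of this estimator entails suboptimality at least $\epsilon/2$, so Lemma D.1 completes the proof. ∎

### D.3 Proof of Theorem 3.7

**Step 1: MDP construction.** Attach two ladders of length $L$ to $o$, indexed by the actions $a=\pm1$. At $o$, action $a$ earns $1/4$ and moves to level $1$ of ladder $a$. Elsewhere both actions follow the ladder.

In model $\sigma$, ladder $a$ has $\eta=0$ and $b_j=\sigma a\,2^{-j-1}$. Then $y_j=0$ for $j<L$, and $|y_L|=2^{-L-2}$.

Let $h_\sigma$ be the function from (13) on the two ladders. Its span is at most $1$. At $o$,

$$\max_a\big(\tfrac14+\tfrac{\sigma a}4\big)=\tfrac12=h_\sigma(o)+\tfrac12 .$$

Together with (13), this shows that $h_\sigma$ solves the Bellman optimality equation with gain $1/2$, and that always playing $\sigma$ is optimal. The action-bias function $r+Ph_\sigma-\frac12$ also depends only on $\sigma$. Let $\Pi$ consist of the two constant policies, and let $\mathcal F=\{h_1,h_{-1}\}$.

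**Step 2: dataset construction.** Give $o$ and each of the $2L$ levels mass $1/(2L+1)$. Since one sixth of each level is live, every transition is at most $6(2L+1)\nu_{\mathcal S}$.

**Step 3: reduction to testing.** The coarse laws differ only at the tops of the ladders. Their divergence is at most $16n\cdot4^{-L-2}\le1/8$.

A policy that plays $-\sigma$ at $o$ with probability $q$ has gain $1/2-q/4$. Estimate $\sigma$ by the returned policy's more likely action at $o$. Any error entails suboptimality at least $1/8$, so Lemma D.1 completes the proof. ∎

## E Deferred proofs

**Sufficient conditions for Assumption 2.1.** For a bias function, the inequality follows from its defining equation and $\min\{V,n\}\le V$.

For a discounted value function, let $v=\inf V_\gamma^\pi$ and $V=V_\gamma^\pi-v$. We have

$$r_\pi+P_\pi V_\gamma^\pi-V_\gamma^\pi=(1-\gamma)P_\pi V_\gamma^\pi\ge(1-\gamma)v,$$

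so $(1-\gamma)v\le\rho^\pi$. Since $\min\{V,n\}\le\gamma V+(1-\gamma)n$,

$$r_\pi+P_\pi\min\{V,n\}\le V+(1-\gamma)v+(1-\gamma)n\le V+\rho^\pi+1/n .$$

Finally, two functions within uniform distance $\eta$ are within $2\eta$ after both are shifted to have infimum zero. Each side of the inequality then changes by at most $2\eta$. ∎

**Proof of Corollary 3.3.** Independently replace each $s_i'$, with probability $1-\gamma$, by a fresh draw from $d_0$. This produces data from the kernel $P'=\gamma P+(1-\gamma)d_0$. We have

$$r_\pi+P'_\pi V_\gamma^\pi=V_\gamma^\pi+(1-\gamma)J(\pi).$$

Thus $V_\gamma^\pi$ is a bias function for $P'$, with gain $(1-\gamma)J(\pi)$. We may take $H\le1/(1-\gamma)$, $C_{\rm step}=C$ and $C_{\mathcal S}=2C'$.

The sample size satisfies $n\ge4\cdot10^4C\ell$, so $k=\lceil1024C_{\mathcal A}\ell\rceil$ satisfies (3). Apply Theorem 3.1 and divide by $1-\gamma$. ∎

**Proof of Corollary 3.4.** Let $\mathcal G$ consist of all functions

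$$s\mapsto r_\pi(s)+x(s,\pi(s))^\top\theta,\qquad \pi\in\Pi,\ x\in\mathcal X,\ \theta\in\mathbb R^d .$$

It contains $r_\star+P_\star f$ for every bounded $f$, so (4) holds.

For $\gamma=1-n^{-2}$, each $V_\gamma^\pi$ has this form with $\|\theta\|_2\le n^2\sqrt d$. Obtain $\mathcal F$ by restricting $\theta$ to a $1/n$-net of that ball. Then $\varepsilon_{\mathcal F}=5/n$ is valid, and $|\mathcal F|\le|\Pi||\mathcal X|(3n^3\sqrt d)^d$.

The class $\mathcal G$ is infinite, but its size was used only in Lemma B.1, to count the subsets of indices selected by test sets. For fixed $V,B,\lambda,\pi,x$, these subsets are determined by the signs of $n$ affine functions of $(\theta,c)\in\mathbb R^{d+1}$. By Sauer's lemma there are at most $(n+1)^{d+2}$ of them. We may therefore replace $|\mathcal G|$ in the definition of $\ell$ by $|\Pi||\mathcal X|(n+1)^{d+2}$, which gives the stated bound. ∎
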